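# Discrete $L^2$ Projection with Linearly Many Random Evaluations: The Stability Threshold $w^3\asymp d$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study unweighted least squares on the space of polynomials of total degree at most $w$ in $d$ variables, from $m$ independent uniform points in a cube. The dimension $n$ of the space tends to infinity, and $m/n\to c>1$. We prove that the stability constant of the projection is bounded in probability if and only if $w^3=O(d)$. When $w^3/d$ converges, we compute the limit of this constant. It equals the value for a Gaussian matrix up to an explicit critical value of $w^3/d$, where an eigenvalue leaves the bulk of the spectrum. The condition number has a different threshold, $w^3\log(2d)=O(d)$, and we compute its limit as well. For $(d\log^2d)^{1/3}\ll w\ll d$, the oversampling ratio needed for stability is $\exp\big((1+o(1))\sqrt{8w^3/(5d)}\big)$. For tensor product spaces of fixed degree with $d\to\infty$, we find the critical exponent in the rule $m=n^\gamma$.

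**Keywords** Discrete least squares · Multivariate polynomial approximation · Condition number · Christoffel function · Extreme eigenvalues

**Mathematics Subject Classification** 41A10 · 41A63 · 60B20 · 65F35

## 1 Introduction

Polynomial surrogates for models with random inputs are often fitted by least squares, with a sample size $m$ that is a small multiple of the number $n$ of coefficients. Migliorati, Nobile, von Schwerin and Tempone [12] analyzed this procedure through two random variables. The stability constant $S$ controls the error, and its product with the companion constant $Q$ is the condition number of the normal equations. In one variable, their error estimate requires roughly $n^2$ points. In their experiments, however, the linear rule $m=cn$ behaved better as the number $d$ of variables increased. They left undecided whether high dimension removes the instability or only delays it.

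We ask a quantitative question suggested by this observation. *How many variables does the linear rule need in order to support a given degree $w$, and what are the values of $S$ and $Q$ when it does?*

For uniform sampling, the results of [7, 8] give stability when $m/\log m$ exceeds a multiple of the maximum of the inverse Christoffel function. In one variable this is sharp up to logarithms [20]. For total degree $w\le d$, that maximum is at least $3^w\binom dw$. The fourth-moment bound of Oliveira [14] has no logarithm, but it also requires an oversampling ratio that is exponential in $w$. Neither approach covers the linear rule when $w\to\infty$.

The closest results come from random matrix theory. For multilinear monomials of degree $w$, Bryson, Vershynin and Zhao [5] proved the Marchenko–Pastur law when $w^3=o(d)$. Yaskov [21] showed that the correct condition is $w^2=o(d)$, and Xie [19] studied that threshold. These theorems describe the bulk of the spectrum and give no upper bound on $S$ or $Q$. Extreme eigenvalues were treated for fixed degree by Kogan, Nandy and Huang [10]. The general theorems of Chafaï and Tikhomirov [6] require the squares of normalized polynomials to be uniformly integrable, which fails when $w\to\infty$.

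We prove that the linear rule is stable on total degree spaces exactly when $d$ is at least of order $w^3$, and we obtain closed formulas for the limits of $S$ and $Q$. Thus the exponent $1/3$, although not sharp for the bulk, is the true threshold for the smallest eigenvalue. The cause is a polynomial of degree $w$ whose mass lies where $|y|^2$ exceeds its mean by a multiple of $\sqrt{dw}$. In that region, the squared norm of a row of the design matrix is larger than usual by the factor $\exp\sqrt{8w^3/(5d)}$.

Section 2 fixes the notation and relates stability to the Christoffel function. Section 3 states and proves the results on the linear rule. Section 4 treats superlinear rules, and Sect. 5 draws conclusions.

## 2 Discrete $L^2$ Projection and the Christoffel Function

Let $Y=(Y^1,\dots,Y^d)$ be uniform on $\Gamma=[-1,1]^d$, and write $\|f\|_p=(\mathbb E|f(Y)|^p)^{1/p}$. The orthonormal Legendre polynomials $\varphi_l$ satisfy $\|\varphi_l\|_\infty=\sqrt{2l+1}$ and $\|\varphi_l'\|_\infty\le l^2\sqrt{2l+1}$.

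For a finite downward closed set $\Lambda\subset\mathbb N_0^d$ with $n$ elements, the products $\varphi_\nu(y)=\prod_q\varphi_{\nu^q}(y^q)$, $\nu\in\Lambda$, form an orthonormal basis of a space $\mathbb P_\Lambda$. Put
$$\psi=(\varphi_\nu)_{\nu\in\Lambda},\qquad k=|\psi|^2 .$$
Thus $k$ is the inverse Christoffel function. We identify a polynomial $v$ with its coefficient vector, so that $v(y)=v^T\psi(y)$.

Let $Y_1,\dots,Y_m$ be independent copies of $Y$, with $m\ge n$, and put $\psi_i=\psi(Y_i)$. The design matrix $D$ has rows $\psi_i^T$, and $G=D^TD/m$. The random variables of [12] are
$$S=\frac1{\lambda_{\min}(G)},\qquad Q=\lambda_{\max}(G),\qquad K(D^TD)=QS .$$
Since $\mathbb P_\Lambda$ contains the constants, $S\ge1$ and $Q\ge1$. By [12, Proposition 1], the least-squares projection $\Pi_\Lambda^{\mathbf Y}$ satisfies, for all $\phi\in C(\Gamma)$,
$$\|\phi-\Pi^{\mathbf Y}_\Lambda\phi\|_2\le(1+\sqrt S)\inf_{v\in\mathbb P_\Lambda}\|\phi-v\|_\infty. \tag{1}$$

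Each $v\in\mathbb P_\Lambda$ with $\|v\|_2=1$ defines a probability measure $\Pr_v$ on $\Gamma$, with expectation $\mathbb E_vf=\mathbb E[v^2f]$. Suprema over $v$ refer to these unit polynomials. Diagonalizing a matrix $A\succeq0$ gives
$$\mathbb E[f\,\psi^TA\psi]\le\operatorname{tr}A\,\sup_v\mathbb E_vf. \tag{2}$$

For $z<0$, let $R=(G-zI)^{-1}$. Let $R_i$ be the same resolvent with the term $\psi_i\psi_i^T/m$ removed from $G$, and put $\alpha_i=\psi_i^TR_i\psi_i/m$. The Sherman–Morrison formula gives $R\psi_i=R_i\psi_i/(1+\alpha_i)$, and hence
$$I+zR=GR=\frac1m\sum_{i=1}^m\frac{\psi_i\psi_i^TR_i}{1+\alpha_i}. \tag{3}$$

All limits are taken along a sequence of problems with $n\to\infty$. The letter $C$ denotes constants that do not depend on the position in the sequence. The spectral and Frobenius norms are written $\|A\|$ and $\|A\|_F$.

### 2.1 Two Criteria for Stability

**Proposition 1** *(i) For every unit $v\in\mathbb P_\Lambda$,*
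$$\mathbb E\,\frac1{1+S}\le\Big(\mathbb E_v\frac{2m}{2m+k}\Big)^{1/2}.$$
*(ii) If there are numbers $L$ with $\sup_v\Pr_v(k>L)\to0$ and $L\log n=o(m)$, then $S\to1$ in probability.*

*Proof* (i) Take $z=-1$. Then $(1+S)^{-1}\le v^TGRv$ and $\mathbb E(\psi_1^TR_1v)^2=\mathbb E|R_1v|^2\le1$. By (3) and the Cauchy–Schwarz inequality,
$$\mathbb E\frac1{1+S}\le\Big(\mathbb E\frac{v(Y_1)^2}{1+\alpha_1}\Big)^{1/2}.$$
Write $k=k(Y_1)$ and $x=\psi_1^TR_1^{-1}\psi_1$. Then $\alpha_1\ge k^2/(mx)$ and $\mathbb E[x\mid Y_1]\le2k$. The claim follows from Jensen's inequality for the increasing concave function $x\mapsto mx/(mx+k^2)$.

(ii) The matrices $\psi_i\psi_i^T1_{\{k(Y_i)\le L\}}$ have norm at most $L$, and their common mean has smallest eigenvalue $\mu\to1$. The matrix Chernoff bound [18] gives
$$\Pr\big(\lambda_{\min}(G)\le(1-\varepsilon)\mu\big)\le n\exp\big(-\varepsilon^2m\mu/(2L)\big)\to0. \qquad\square$$

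### 2.2 The Total Degree Space

Until Sect. 4.2 we take $\Lambda=\{\nu:\sum_q\nu^q\le w\}$ with $w\ge1$, so that $n=\binom{d+w}w$. Define
$$a=\sqrt{\frac{8w^3}{5d}},\qquad a'=\sqrt{\frac{8w^2\log n}{5d}},\qquad t=\frac w{d+w},$$
$$Z(y)=\sum_{q=1}^d\big(3(y^q)^2-1\big)=\frac2{\sqrt5}\sum_{q=1}^d\varphi_2(y^q).$$
The first lemma determines how far the measures $\Pr_v$ can displace $Z$.

**Lemma 1** *Let $\beta(r)=\sqrt{8dr/5}+2r$.*

*(i) For every unit $v\in\mathbb P_\Lambda$ and every integer $j\ge1$, we have $\|Z^jv\|_2\le\beta(w+2j)^j$.*

*(ii) If $w\to\infty$ and $w=o(d)$, there are unit $v\in\mathbb P_\Lambda$ such that $Z/\sqrt{8dw/5}\to1$ in $\Pr_v$-probability.*

*Proof* (i) Let $f$ be a unit polynomial of degree at most $r$. Let $f_{q,l}$ collect the terms of its Legendre expansion with $\nu^q=l$, and put $f_q^+=f-f_{q,0}$. Expanding $f^2=(f_{q,0}+f_q^+)^2$ gives
$$\big|\mathbb E[(3(Y^q)^2-1)f^2]\big|\le\tfrac4{\sqrt5}\|f_{q,2}\|_2+2\|f_q^+\|_2^2 .$$
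The degree constraint implies $\sum_q\|f_{q,2}\|_2^2\le r/2$ and $\sum_q\|f_q^+\|_2^2\le r$. Therefore $|\mathbb E[Zf^2]|\le\beta(r)$. Multiplication by $Z$, compressed to degrees at most $r$, thus has norm at most $\beta(r)$. Apply this $j$ times with $r=w+2j$.

(ii) We use a test vector of the kind used for Hamming balls in coding theory [13]. The polynomials
$$e_j=\binom dj^{-1/2}\sum_{|I|=j}\prod_{q\in I}\varphi_2(y^q)$$
are orthonormal. All the numbers $\mathbb E[Ze_ie_j]$ are nonnegative because $\mathbb E\varphi_2^3>0$, and
$$\mathbb E[Ze_je_{j+1}]=\tfrac2{\sqrt5}\sqrt{(j+1)(d-j)}.$$
Take $r=\lfloor w/2\rfloor$, $L=\lfloor\sqrt r\rfloor$ and $v=L^{-1/2}\sum_{j=r-L+1}^re_j$. Then $\mathbb E_vZ\ge(1-o(1))\sqrt{8dw/5}$. Part (i) gives $\mathbb E_vZ^2\le(1+o(1))8dw/5$, and Chebyshev's inequality finishes the proof. □

We next compare $k$ with a product function, by the standard device of replacing a degree constraint with geometric weights. For $0\le l\le w$ set $\pi_l=t^l/(1+t+\dots+t^w)$, and define
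$$\pi_\nu=\prod_q\pi_{\nu^q},\qquad\kappa_1=\sum_{l=0}^w\pi_l\varphi_l^2,\qquad\kappa(y)=\prod_q\kappa_1(y^q).$$
Note that $\mathbb E\kappa=1$.

**Lemma 2** *If $w\le d$, then for all $y\in\Gamma$ and $\nu\in\Lambda$, with absolute constants,*
$$\log\kappa=tZ+O(w^2/d),\qquad\pi_\nu^{-1}\le Cn\sqrt w, \tag{4}$$
$$\Big(1+\frac{Z-4w}{d+w}\Big)_+^w\le\frac kn\le C\sqrt w\,\kappa. \tag{5}$$

*Proof* We have $t\le1/2$, $\kappa_1\ge1/2$ and $\kappa_1(y)=1+t(3y^2-1)+O(t^2)$. This proves the first estimate.

Next, $n\pi_\nu\ge\binom{d+w}wt^w(1-t)^d$. The right side is the largest atom of a binomial law with variance at most $w$. By Chebyshev's inequality it is at least $1/(C\sqrt w)$. This proves the second estimate and the upper bound in (5).

For the lower bound, retain only the multilinear terms of degree $w$. Choosing their $w$ distinct coordinates in succession gives $k\ge(d+Z-3w)_+^w/w!$. Finally, $n\le(d+w)^w/w!$. □

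## 3 Analysis of the Linear Rule

Throughout this section $m/n\to c\in(1,\infty)$. We state the main results first and prove them in Sect. 3.4.

**Theorem 1** *Suppose that $e^a\to b\in[1,\infty]$, and let $b_*=2+1/(\sqrt c-1)$. Then, in probability,*
$$S\longrightarrow\begin{cases}(1-c^{-1/2})^{-2},&1\le b\le b_*,\\[1mm] 1+\dfrac{2b}{\sqrt{(b-1)(b-1+4c)}-b-1},&b_*<b<\infty,\\[3mm] \infty,&b=\infty.\end{cases}$$

**Theorem 2** *Suppose that $w^3=O(d)$ and $e^{a'}\to h\in[1,\infty]$. Then, in probability,*
$$Q\longrightarrow\begin{cases}(1+c^{-1/2})^2,&1\le h\le1+\sqrt c,\\[1mm] \dfrac h{h-1}+\dfrac hc,&1+\sqrt c<h<\infty,\\[2mm] \infty,&h=\infty.\end{cases}$$

**Corollary 1** *The stability constant $S$ is bounded in probability if and only if $w^3=O(d)$. The condition number $K(D^TD)$ is bounded in probability if and only if $w^3\log(2d)=O(d)$. If $w^3=o(d)$ and $\varepsilon>0$, then with probability tending to one, for all $\phi\in C(\Gamma)$ simultaneously,*
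$$\|\phi-\Pi^{\mathbf Y}_\Lambda\phi\|_2\le\Big(1+\frac{\sqrt c}{\sqrt c-1}+\varepsilon\Big)\inf_{v\in\mathbb P_\Lambda}\|\phi-v\|_\infty .$$

*Remark 1* For $m=2n$, the limit of $S$ is $6+4\sqrt2$ as long as $\lim w^3/d\le\frac58\log^2(3+\sqrt2)\approx1.38$. For large $b$, the limit behaves like $b/(c-1)$. The middle formula in Theorem 2 has the form known from spiked covariance models [3], with the longest row of $D$ acting as the spike.

In Sects. 3.1–3.3 we make the following assumption.

**Assumption 1** $e^a\to b<\infty$.

It implies $d\to\infty$ and $w\le Cd^{1/3}$. Since $(d/w)^w\le n\le(d+1)^w$, we have $\log n\asymp w\log d$. In particular, if $a'$ is bounded then $b=1$.

### 3.1 Estimates for Quadratic Forms in $\psi$

**Lemma 3** *We have $\|\kappa-1\|_2\to0$ and*
$$\sup_v\mathbb E_v\kappa\le b+o(1),\qquad\sup_v\mathbb E_v|\kappa-1|\le b-1+o(1). \tag{6}$$
*If $b>1$, there are unit $v$ such that $\kappa\to b$ in $\Pr_v$-probability. Moreover,*
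$$\frac{\max_iZ(Y_i)}{\sqrt{(8/5)\,d\log n}}\to1\quad\text{in probability}. \tag{7}$$
*If $e^{a'}\to h$, then $\max_i\kappa(Y_i)\to h$ in probability.*

*Proof* First, $\mathbb E\kappa^2=(1+O(t^2))^d\to1$.

By Lemma 1(i), $\mathbb E_v|tZ|^j\le(t\beta(w+2j))^j$. For fixed $j$, the base tends to $\log b$. For large $n$, it is at most $C\sqrt j+j/10$ for all $j\ge1$. Dominated convergence in the exponential series gives $\sup_v\mathbb E_ve^{|tZ|}\le b+o(1)$. By (4), $\kappa=(1+o(1))e^{tZ}$ uniformly, and (6) follows.

If $b>1$, then $w\to\infty$ and Lemma 1(ii) supplies $v$.

The moderate deviation theorem [9, Theorem 3.7.1] gives $\log\Pr(Z>x\sqrt{4d/5})\sim-x^2/2$ when $x\to\infty$ and $x=o(\sqrt d)$. Since $\log m\sim\log n=o(d)$, independence yields (7). The last assertion follows from (4). □

We need three standard facts, each valid for $p\ge2$.

* **(F1)** $\|f\|_p^2\le(\mathbb Ef)^2+(p-1)\|f-\mathbb Ef\|_p^2$; see [15].
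* **(F2)** If a linear map from a Euclidean space to $L^p$ has norm at most $L$, its $d$-fold tensor power has norm at most $L^d$. This is Bonami's tensorization argument, an induction using Minkowski's inequality.
* **(F3)** If $f$ is $L$-Lipschitz on $\Gamma$ for the Euclidean distance, then $\|f-\mathbb Ef\|_p\le CL\sqrt p$, with $C$ absolute; see [11, Chapter 2].

Since $3\sum_{l\ge1}(2l+1)15^{-l}<1$, (F1) shows that $x\mapsto\sum_{l\le w}15^{-l/2}x_l\varphi_l$ is a contraction into $L^4$. Hence (F2) gives
$$\|v^2\|_2\le15^w=n^{o(1)}\qquad\text{for every unit }v\in\mathbb P_\Lambda. \tag{8}$$

For an $n\times n$ matrix $A\succeq0$, define
$$N(A)=(n^3\operatorname{tr}A^4)^{1/4},\qquad\mathcal E_A=\psi^TA\psi-\kappa\operatorname{tr}A .$$
We have $\operatorname{tr}A\le N(A)\le n\|A\|$. Approximations of quadratic forms by a random scalar times the trace are used for the bulk of the spectrum in [19]. Here we need one that holds under all the measures $\Pr_v$.

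**Proposition 2** *With $\delta=Cd^{-1/48}$, for large $n$ and all $A\succeq0$,*
$$\|\mathcal E_A\|_2\le\delta N(A),\qquad\sup_v\mathbb E_v|\mathcal E_A|\le\delta N(A). \tag{9}$$
*If $b=1$, then for each $\varepsilon>0$, uniformly in $A$,*
$$\Pr\big(|\mathcal E_A|>\varepsilon N(A)\big)=o(1/m). \tag{10}$$

*Proof* Let $p=\min\{100w,\,1/(C_0\sqrt t)\}$, where $C_0$ is the absolute constant in Step 1. For large $n$ we have $p\ge4$, $w\le Cp$ and $pt^2d\le C$. By (F1), $\|\kappa\|_{2p}^2\le(1+Cpt^2)^d\le C$.

*Step 1: a bound in the Frobenius norm.* For a square matrix $X$ indexed by $0,\dots,w$, put
$$\mathcal MX=\sum_{i,j}X_{ij}(\pi_i\pi_j)^{1/4}\varphi_i\varphi_j .$$
The matrix $\Omega=\operatorname{diag}(\sqrt{\pi_l})$ has Frobenius norm one. Also $\mathcal M\Omega=\kappa_1$ and $\mathbb E\,\mathcal MX=\langle X,\Omega\rangle$. Write $X=x\Omega+X'$ with $X'\perp\Omega$. Then
$$\mathcal MX-x=x(\kappa_1-1)+\sum_{(i,j)\ne(0,0)}X'_{ij}(\pi_i\pi_j)^{1/4}(\varphi_i\varphi_j-\delta_{ij}).$$
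By the Cauchy–Schwarz inequality, its supremum norm is at most $C(t|x|+t^{1/4}\|X'\|_F)$. Thus (F1) gives
$$\|\mathcal MX\|_p^2\le(1+C_0pt^2)x^2+C_0p\sqrt t\,\|X'\|_F^2\le(1+C_0pt^2)\|X\|_F^2 .$$
By (F2), $\mathcal M^{\otimes d}$ has norm at most $C$. Apply it to the matrix with entries $A_{\mu\nu}(\pi_\mu\pi_\nu)^{-1/4}$, extended by zero outside $\Lambda\times\Lambda$. Using (4), we obtain
$$\|\psi^TA\psi\|_p\le Cw^{1/4}\sqrt n\,\|A\|_F\le Cd^{1/12}\sqrt n\,\|A\|_F. \tag{11}$$

*Step 2: a bound in the spectral norm.* The vector $\Psi_1=(\sqrt{\pi_l/\kappa_1}\,\varphi_l)_{l\le w}$ has length one, and $|\Psi_1'|\le C\sqrt t$. Since $\Psi_1'\perp\Psi_1$, the partial derivatives of $\Psi(y)=\bigotimes_q\Psi_1(y^q)$ are mutually orthogonal. Hence $\Psi$ is $C\sqrt t$-Lipschitz.

The components of $\psi/\sqrt\kappa$ are $\pi_\nu^{-1/2}\Psi_\nu$, $\nu\in\Lambda$. By (4), the function $f=|A^{1/2}\psi|/\sqrt\kappa$ therefore has squared Lipschitz constant at most $Ct\sqrt w\,n\|A\|$. By (F3),
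$$\|f-\mathbb Ef\|_{4p}^2\le Cd^{-1/6}n\|A\|.$$
Since $\mathbb E[\kappa f^2]=\operatorname{tr}A$ and $\mathbb E\kappa=1$, the triangle inequality for the weight $\kappa$ gives
$$|\sqrt{\operatorname{tr}A}-\mathbb Ef|\le\big(\mathbb E[\kappa(f-\mathbb Ef)^2]\big)^{1/2}\le C\|f-\mathbb Ef\|_4 .$$
Now $\mathcal E_A=\kappa(f^2-\operatorname{tr}A)$, so Hölder's inequality yields
$$\|\mathcal E_A\|_p\le C\big(d^{-1/6}n\|A\|\operatorname{tr}A\big)^{1/2}+Cd^{-1/6}n\|A\|. \tag{12}$$

*Step 3: combining the bounds.* Normalize $N(A)=1$. Split $A=A_-+A_+$ spectrally at the level $T/n$, with $T=d^{1/8}$. By (12), $\|\mathcal E_{A_-}\|_p\le Cd^{-1/48}$. The upper part satisfies $n\operatorname{tr}A_+^2\le T^{-2}$ and $\operatorname{tr}A_+\le T^{-3}$, so (11) gives $\|\mathcal E_{A_+}\|_p\le Cd^{-1/24}$. Therefore
$$\|\mathcal E_A\|_p\le Cd^{-1/48}.$$
Interpolation between $L^1$ and $L^2$, together with (8), gives $\|v^2\|_{p/(p-1)}\le15^{2w/p}\le C$. This proves (9).

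If $b=1$, then $p=100w$ for large $n$. Markov's inequality bounds the probability in (10) by $(\delta/\varepsilon)^{100w}\le d^{-2w}=o(1/m)$. □

### 3.2 One-Sided Bounds for $G$

We add the rows of $D$ one at a time, following the barrier method of [4] in its probabilistic form [6, 16]. Potentials involving higher powers of a resolvent appear in [1]. Our potential combines the trace of the resolvent with a logarithmic term that keeps $N$ bounded, so that Proposition 2 applies at each step.

**Proposition 3** *Fix $u>0$ and $\varepsilon>0$. Let $B\succ0$ be deterministic, with $\operatorname{tr}B^{-1}\le u+o(1)$ and $\|B^{-1}\|=O(1/n)$. The following hold with probability tending to one.*

*(i) $G\succeq H-B/m-\varepsilon I$, where $H=\mathbb E[\psi\psi^T/(1+u\kappa)]$.*

*(ii) If $e^{a'}\to h<1/u$, then $G\preceq H+B/m+\varepsilon I$, where $H=(1-u)^{-1}I$.*

*Proof* In case (i) put $s=1$ and $\tau=1$. In case (ii) put $s=-1$ and $\tau=(1-uh)/4$, and recall that $b=1$. Fix $u'>u$ with $(u'-u)b\le\varepsilon\tau^2/4$. In case (ii) require also $u'h<1-3\tau$. For $M\succ0$ define
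$$\Phi(M)=\operatorname{tr}M^{-1}+\eta\log\big(1+n^3\operatorname{tr}M^{-4}\big).$$
Here $0<\eta\le\varepsilon\tau^4/(264b)$ is fixed so that $\Phi(B)\le(u+u')/2$ for large $n$.

We construct matrices $M_0=B,M_1,\dots,M_m$, stopping as soon as $\Phi$ exceeds $u'$. Suppose that $M=M_{i-1}\succ0$ and $\Phi(M)\le u'$. Then $N(M^{-1})\le C$, and so $\|M^{-1}\|\le Cn^{-3/4}$. Within this proof, write
$$J=\varepsilon I-sH,\qquad R=(M+J)^{-1},\qquad r_j=\operatorname{tr}R^j,\qquad x_j=\psi_i^TR^j\psi_i .$$
Since $\|J\|\le C$, we have $R\succ0$ and $r_j=(1+o(1))\operatorname{tr}M^{-j}$ for $j=1,4$. Thus
$$r_1\le u'+o(1),\qquad N(R)\le C,\qquad\|R\|\le Cn^{-3/4}. \tag{13}$$

Let $\chi=1$ in case (i), and $\chi=1_{\{x_1\le1-\tau\}}$ in case (ii). Put $\sigma=\chi/(1+sx_1)$, with $\sigma=0$ when $\chi=0$. Both $\sigma$ and $\sigma x_1$ lie in $[0,1/\tau]$. Define
$$M_i=M+J+s\chi\psi_i\psi_i^T .$$
Then $M_i\succ0$ and $M_i^{-1}=R-s\sigma R\psi_i\psi_i^TR$. In Steps 1–3, expectations refer to $Y_i$ alone, and all estimates are uniform in $M$.

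*Step 1: the first-order terms.* By (13),
$$(x_1-u\kappa)_+\le(u'-u+o(1))\kappa+|\mathcal E_R| .$$
In case (i), $(1+u\kappa)^{-1}-\sigma\le(x_1-u\kappa)_+$. In case (ii),
$$\sigma-(1-u)^{-1}\le\tau^{-2}\big((x_1-u\kappa)_++u|\kappa-1|\big).$$
By (6) and (9), in both cases $s(v^THv-\mathbb E_v\sigma)\le\varepsilon/2$ for all unit $v$ and large $n$. Put
$$\Delta_j=-\varepsilon r_j+s\big(\operatorname{tr}(R^jH)-\sigma x_j\big).$$
Summing over the eigenvectors of $R$ gives
$$\mathbb E\Delta_j\le-\varepsilon r_j/2. \tag{14}$$

*Step 2: the second-order term.* We claim that
$$\mathbb E[x_2x_4]\le3b\,r_2r_4+o(r_5). \tag{15}$$
Split $R=R_-+R_+$ spectrally at $T/n$, with $T=\delta^{-1/2}$, and write $x_j=x_j^-+x_j^+$ accordingly. The ordering of the eigenvalues gives $x_2^+x_4^-\le x_2^-x_4^+$. Log-convexity of $j\mapsto x_j^+$ gives $x_2^+x_4^+\le x_1^+x_5^+$. Hence
$$x_2x_4\le2x_2^-x_4+x_1^+x_5 .$$
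By (6), (9) and (13),
$$\sup_v\mathbb E_vx_2^-\le(b+o(1))r_2+\delta TN(R)/n,\qquad\sup_v\mathbb E_vx_1^+\le CT^{-3}+C\delta .$$
The power mean inequality gives $r_4N(R)/n=r_4(r_4/n)^{1/4}\le r_5$. Now (2) proves (15).

*Step 3: the increment of $\Phi$.* Convexity of $M\mapsto\operatorname{tr}M^{-j}$ implies
$$r_j-\operatorname{tr}M^{-j}\le-j\operatorname{tr}(R^{j+1}J).$$
Moreover, $\operatorname{tr}M_i^{-1}=r_1-s\sigma x_2$ and
$$\operatorname{tr}M_i^{-4}=r_4-4s\sigma x_5+\sigma^2(4x_2x_4+2x_3^2)-4s\sigma^3x_2^2x_3+\sigma^4x_2^4 .$$
Log-convexity gives $x_3^2\le x_2x_4$, $x_2x_3\le x_1x_4$ and $x_2^3\le x_1^2x_4$. The terms of order at least two in $\sigma$ therefore sum to at most $11\tau^{-3}\sigma x_2x_4$. By concavity of the logarithm,
$$\Phi(M_i)-\Phi(M)\le\Delta:=\Delta_2+\omega\big(4\Delta_5+11\tau^{-3}\sigma x_2x_4\big),$$
where $\omega=\eta n^3/(1+n^3\operatorname{tr}M^{-4})\le2\eta/r_4$.

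Let $\mu=r_2+\omega r_5$. From (14), (15) and the choice of $\eta$, for large $n$,
$$\mathbb E\Delta\le-\tfrac\varepsilon2r_2-2\varepsilon\omega r_5+66b\eta\tau^{-4}r_2+o(\omega r_5)\le-\tfrac\varepsilon4\mu. \tag{16}$$
Since $\sigma x_2x_4\le\sigma x_1x_5\le x_5/\tau$, we have $|\Delta|\le C(\mu+x_2+\omega x_5)$. By (8), $\|x_j\|_2\le15^wr_j$. Also $\mu\le C\|R\|\le Cn^{-3/4}$. Consequently
$$\mathbb E\Delta^2\le C\,15^{2w}\mu^2=o(\mu). \tag{17}$$

*Step 4: the process does not stop.* Fix $\theta>0$. Let $g(x)=e^{\theta x}$ for $x\le u'$, continued by its tangent line for $x>u'$. This function is increasing, its derivative is Lipschitz, and $g'\ge\theta$ on $[0,\infty)$. By (16) and (17), for large $n$,
$$\mathbb E\,g(\Phi(M_i))\le g(\Phi(M))+g'(\Phi(M))\,\mathbb E\Delta+C_\theta\,\mathbb E\Delta^2\le g(\Phi(M)).$$
The stopped process $g(\Phi(M_i))$ is thus a nonnegative supermartingale. The probability of stopping is at most $g(\Phi(B))/g(u')\le e^{-\theta(u'-u)/2}$. Since $\theta$ is arbitrary, this probability tends to zero.

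In case (ii), Lemma 3 and (13) show that, with probability tending to one, $\kappa(Y_i)r_1\le1-2\tau$ at every step. On this event, $\chi=0$ forces $|\mathcal E_R(Y_i)|>\tau$. By (10), applied conditionally on the past, the probability that this inequality holds at some step tends to zero.

In both cases, with probability tending to one, $M_m=B+\varepsilon mI+sm(G-H)\succ0$. □

### 3.3 Limits of Spectral Measures

To show that these bounds are attained, we compute three Stieltjes transforms. Put
$$\zeta(u)=\frac1{1+u}-\frac1{cu},\qquad z_\pm=(1\pm c^{-1/2})^2,\qquad u_\pm=\frac1{\sqrt c\pm1}.$$
For $z<0$, let $u(z)$ be the unique positive solution of $\zeta(u)=z$. Then $cu(z)$ is the Stieltjes transform of the Marchenko–Pastur law, whose support is $[z_-,z_+]$; see [2, Chapter 3]. The function $u$ extends analytically to $\mathbb C\setminus[z_-,z_+]$, where $\zeta(u(z))=z$ still holds. It maps $(-\infty,z_-)$ onto $(0,u_-)$, and $(z_+,\infty)$ onto $(-u_+,0)$.

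**Lemma 4** *For each $z<0$, the following limits for $R=(G-zI)^{-1}$ hold in probability.*

*(i) $n^{-1}\operatorname{tr}R\to cu(z)$.*

*(ii) If $b>1$ and $v$ is the polynomial from Lemma 3, then*
$$v^TRv\to\Big(\frac1{1+bu(z)}-z\Big)^{-1}.$$

*(iii) If $e^{a'}\to h<\infty$, the index $i$ maximizes $\kappa(Y_i)$, and $v=\psi_i/|\psi_i|$, then*
$$v^TRv\to\frac{cu(z)}{1+hu(z)}.$$

*Proof* (i) Let $U=\operatorname{tr}R/m$. We have $|\operatorname{tr}R-\operatorname{tr}R_i|\le1/|z|$ and $N(R_i/m)\le1/|z|$. Since $R_i$ is independent of $Y_i$, Lemma 3 and (9) give $\mathbb E|\alpha_i-U|\to0$. Taking the trace of (3) shows that $U/(1+U)-zU\to1/c$. As a function of $U\ge0$, the left side has derivative at least $|z|$. Hence $U\to u(z)$.

(ii) Suppose that $Y_1$ is given the law $\Pr_v$, with the other points unchanged. Then $\alpha_1\to bu(z)$ in probability, by Lemma 3, (9) and part (i). Since $\mathbb E(\psi_1^TR_1v)^2\le z^{-2}$, identity (3) and the Cauchy–Schwarz inequality give
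$$1+z\,\mathbb E[v^TRv]=\mathbb E\frac{v(Y_1)\,\psi_1^TR_1v}{1+\alpha_1}=\frac{\mathbb E[v^TR_1v]}{1+bu(z)}+o(1).$$
Furthermore,
$$0\le v^TR_iv-v^TRv\le(\psi_i^TR_iv)^2/m .$$
By (8), the right side has $L^2$ norm at most $15^w/(mz^2)$. We may therefore replace $R_1$ by $R$ in the preceding identity, which determines the limit of the mean. The Efron–Stein inequality gives $\operatorname{Var}(v^TRv)\le15^{2w}/(mz^4)\to0$.

(iii) Apply (10) at each point $Y_j$, with the matrices $I/n$ and $R_j/m$, and take a union bound. At the maximizing index this gives $k(Y_i)/n\to h$ and $\alpha_i\to hu(z)$. The claim follows from
$$v^TRv=\frac m{k(Y_i)}\,\frac{\alpha_i}{1+\alpha_i}.\qquad\square$$

**Lemma 5** *Suppose that a fixed closed interval $\mathcal I\subset[0,\infty)$, possibly unbounded, contains the spectrum of $G$ with probability not tending to zero. Then $\mathcal I\supset[z_-,z_+]$. It also contains every pole outside $[z_-,z_+]$ of the limits in Lemma 4(ii) and (iii), whenever these parts apply.*

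*Proof* Each quantity in Lemma 4 is the Stieltjes transform of a probability measure on the spectrum of $G$. Along a subsequence, we can choose outcomes for which the spectrum lies in $\mathcal I$ and the transforms converge at every rational $z<0$. Passing to a vague limit shows that each limit function is the Stieltjes transform of a measure on $\mathcal I$.

By Lemma 4(i) and uniqueness of the transform, $\mathcal I\supset[z_-,z_+]$. By the identity theorem, the other two limit functions are then analytic on the connected set $\mathbb C\setminus\mathcal I$. □

### 3.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1 for $b<\infty$* Fix $u,\varepsilon>0$, and let $H$ be as in Proposition 3(i). Jensen's inequality and (6) give
$$\lambda_{\min}(H)\ge(1+bu)^{-1}-o(1).$$
By (9), $\|k\|_2\le Cn$. The trace norm of $H-(1+u)^{-1}I$ is therefore at most $u\|\kappa-1\|_2\|k\|_2=o(n)$. Hence the spectral projector $P$ of $H$ for the eigenvalues below $(1+u)^{-1}-\varepsilon$ has rank $o(n)$.

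Apply Proposition 3(i) with $B=(n/u)(I-P)+\varepsilon nP$. With probability tending to one,
$$\lambda_{\min}(G)\ge\min\Big\{\zeta(u),\frac1{1+bu}\Big\}-3\varepsilon. \tag{18}$$

On $(0,u_-]$, the function $\zeta$ increases from $-\infty$ to $z_-=(1+u_-)^{-2}$. If $b\le b_*=2+u_-$, then at $u=u_-$ the minimum in (18) equals $z_-$. Lemma 5, applied to $[z_-+\varepsilon,\infty)$, gives the matching upper bound.

If $b>b_*$, there is a unique $u_0\in(0,u_-)$ with
$$z_0:=\zeta(u_0)=(1+bu_0)^{-1}.$$
At $u=u_0$, the minimum in (18) equals $z_0$. The point $z_0<z_-$ is a pole of the limit in Lemma 4(ii), so Lemma 5 again gives the matching upper bound. Thus $S\to1+bu_0$. The number $x=1/u_0$ is the positive root of
$$(x+1)(x+b)=c(b-1),$$
and solving this equation gives the stated formula. □

*Proof of Theorem 1 for $b=\infty$* Here $w\to\infty$. By passing to subsequences, it suffices to consider three cases.

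*Case 1: $w=o(d)$.* Take $v$ from Lemma 1(ii). By (5), for every $\varepsilon>0$,
$$\Pr\nolimits_v\big(k\ge ne^{(1-\varepsilon)a}\big)\to1. \tag{19}$$
Proposition 1(i) gives $S\to\infty$.

*Case 2: $d\to\infty$ and $t$ is bounded away from zero.* Choose $\nu$ uniformly in $\Lambda$, and then choose a point with law $\Pr_{\varphi_\nu}$. The resulting law $\overline{\Pr}$ has density $k/n$ with respect to the uniform law.

The number of nonzero entries of $\nu$ has the hypergeometric distribution $j\mapsto\binom dj\binom wj/n$, with mean $td$ and variance at most $d$. Given $\nu$, the coordinates of the point are independent, and
$$\mathbb E\big[\varphi_l(Y^1)^2(3(Y^1)^2-1)\big]=\frac{2l(l+1)}{(2l-1)(2l+3)}.$$
This is zero for $l=0$ and at least $1/2$ for $l\ge1$. By Chebyshev's inequality, the set $\mathcal A=\{Z>td/4\}$ satisfies $\overline{\Pr}(\mathcal A)\to1$ and $\Pr(\mathcal A)\to0$. For every fixed $L$,
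$$\overline{\Pr}(k\le Ln)\le\overline{\Pr}(\mathcal A^c)+L\Pr(\mathcal A)\to0 .$$
The average of $\mathbb E_v[2m/(2m+k)]$ over $v=\varphi_\nu$ therefore tends to zero, and Proposition 1(i) applies.

*Case 3: $d$ is fixed.* Let $r=\lfloor w/d\rfloor$. The maximum of $\mathbb E[Y^1f(Y^1)^2]$ over unit polynomials $f$ of degree at most $r$ is the largest zero of $\varphi_{r+1}$, which is $1-O(r^{-2})$; see [17]. Take a maximizer $f$, and put
$$v(y)=\prod_qf(y^q),\qquad\mathcal A=[1-w^{-3/2},1]^d .$$
Markov's inequality gives $\Pr_v(\mathcal A^c)\to0$. Since $m=O(w^d)$, the probability that $\mathcal A$ contains a sample point tends to zero. The points outside $\mathcal A$ contribute to $v^TGv$ a quantity with mean $\Pr_v(\mathcal A^c)$. Thus $v^TGv\to0$ in probability. □

*Proof of Theorem 2* By passing to subsequences, we may impose Assumption 1. If $h=\infty$, then (5) and (7) give $Q\ge\max_ik(Y_i)/m\to\infty$.

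Let $h<\infty$ and $0<u<1/h$. Proposition 3(ii) with $B=(n/u)I$ gives $Q\le\zeta(-u)+2\varepsilon$ with probability tending to one. Letting $u$ increase to $\min\{u_+,1/h\}$ yields the stated value as an upper bound.

For the lower bound, Lemma 5 gives $Q\ge z_+-\varepsilon$ with probability tending to one. If $h>1+\sqrt c$, the limit in Lemma 4(iii) has a pole at
$$\zeta(-1/h)=\frac h{h-1}+\frac hc>z_+ ,$$
and Lemma 5 gives the same conclusion with this number in place of $z_+$. □

*Proof of Corollary 1* Every subsequence has a further subsequence along which $a$ and $a'$ converge in $[0,\infty]$. Apply Theorems 1 and 2, recalling that $S,Q\ge1$ and that $\log n\asymp w\log d$ when $w^3=O(d)$. The error estimate follows from (1). □

## 4 Superlinear Rules

When the linear rule fails, Proposition 1 identifies the required sample size in two high-dimensional regimes.

### 4.1 Total Degree Spaces

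**Theorem 3** *Suppose that $w=o(d)$, $w^3/(d\log^2d)\to\infty$, and*
$$\frac{\log(m/n)}{\sqrt{8w^3/(5d)}}\to\theta\in[0,\infty).$$
*Then, in probability, $S\to\infty$ if $\theta<1$, and $S\to1$ if $\theta>1$.*

*Proof* Estimate (19) does not involve $m$. Together with Proposition 1(i), it settles the case $\theta<1$.

Let $1<\theta'<\theta''<\theta$. For every fixed $j$, Lemma 1(i) gives
$$\sup_v\Pr\nolimits_v(tZ>\theta'a)\le\Big(\frac{t\beta(w+2j)}{\theta'a}\Big)^{2j}\to(\theta')^{-2j}.$$
Since $j$ is arbitrary, the left side tends to zero. By (4) and (5),
$$\log(k/n)\le tZ+O(w^2/d+\log w)=tZ+o(a).$$
Also $\log\log n=o(a)$. Proposition 1(ii) now applies with $L=ne^{\theta''a}$. □

### 4.2 Tensor Product Spaces

Fix $w\ge1$ and take $\Lambda=\{0,\dots,w\}^d$, so that $n=(w+1)^d$. Define
$$k_1=\sum_{l=0}^w\varphi_l^2,\qquad T=\big(\mathbb E[\varphi_i\varphi_j\log k_1]\big)_{i,j=0}^w,\qquad\gamma_w=\frac{\lambda_{\max}(T)}{\log(w+1)}.$$

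**Theorem 4** *We have $1<\gamma_w<2$. Let $m=\lceil n^\gamma\rceil$ with $\gamma\ge1$ fixed, and let $d\to\infty$. Then, in probability, $S\to\infty$ if $\gamma<\gamma_w$, and $S\to1$ if $\gamma>\gamma_w$.*

*Proof* Jensen's inequality gives $\operatorname{tr}T=\mathbb E[k_1\log k_1]>(w+1)\log(w+1)$. Also $k_1<(w+1)^2$ on $(-1,1)$. These facts prove the bounds on $\gamma_w$.

Here $k(y)=\prod_qk_1(y^q)$. Let $v$ be the $d$-fold tensor power of a leading unit eigenvector of $T$. By the law of large numbers, $\log k/\log n\to\gamma_w$ in $\Pr_v$-probability. Proposition 1(i) settles the case $\gamma<\gamma_w$.

Now let $\gamma_w<\gamma'<\gamma$, and put $T_s=(\mathbb E[\varphi_i\varphi_jk_1^s])_{i,j}=I+sT+O(s^2)$. Since $\mathbb E[k^s\psi\psi^T]=T_s^{\otimes d}$, a sufficiently small fixed $s>0$ gives
$$\sup_v\Pr\nolimits_v(k>n^{\gamma'})\le\big(\lambda_{\max}(T_s)(w+1)^{-s\gamma'}\big)^d\to0 .$$
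Apply Proposition 1(ii) with $L=n^{\gamma'}$. □

For $w=1$, the matrix $T$ is diagonal and $\gamma_1=2-2\pi/(9\sqrt3\log2)\approx1.42$.

## 5 Conclusions

For uniform sampling, the stabilizing effect of dimension observed in [12] has an exact asymptotic range. On total degree spaces, any fixed oversampling ratio $c>1$ gives a stable projection precisely when $w^3=O(d)$. If $d/\log d\ll w^3\ll d$, the stability constant has its Gaussian limit while the condition number diverges. In this range the condition number is a misleading measure of stability. On tensor product spaces of fixed degree, increasing $d$ does not make the linear rule stable, although an exponent smaller than two suffices.

The results are asymptotic, and the error terms in the proofs decay too slowly to give useful constants for small $d$. The negative statements concern $S$ and the condition number. They do not assert that the approximation of a particular function diverges.

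## References

1. Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In *Proc. 47th ACM Symposium on Theory of Computing*, 2015.
2. Z. Bai and J.W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, second edition, 2010.
3. J. Baik and J.W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.*, 97:1382–1408, 2006.
4. J. Batson, D.A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41:1704–1721, 2012.
5. J. Bryson, R. Vershynin, and H. Zhao. Marchenko–Pastur law with relaxed independence conditions. arXiv:1912.12724.
6. D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields*, 170:847–889, 2018.
7. A. Chkifa, A. Cohen, G. Migliorati, F. Nobile, and R. Tempone. Discrete least squares polynomial approximation with random evaluations: application to parametric and stochastic elliptic PDEs. *ESAIM Math. Model. Numer. Anal.*, 49:815–837, 2015.
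8. A. Cohen, M.A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13:819–834, 2013.
9. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.
10. D. Kogan, S. Nandy, and J. Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515.
11. M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.
12. G. Migliorati, F. Nobile, E. von Schwerin, and R. Tempone. Analysis of discrete $L^2$ projection on polynomial spaces with random evaluations. *Found. Comput. Math.*, 14:419–456, 2014.
13. M. Navon and A. Samorodnitsky. Linear programming bounds for codes via a covering argument. *Discrete Comput. Geom.*, 41:199–207, 2009.
14. R.I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166:1175–1194, 2016.
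15. E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 22:146–163, 2009.
16. N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 41:3081–3111, 2013.
17. G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.
18. J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.
19. X. Xie. Critical tensor covariance at the Marchenko–Pastur threshold. arXiv:2608.18293.
20. Z. Xu and X. Zhang. Stability of least squares approximation under random sampling. arXiv:2407.10221.
21. P. Yaskov. Marchenko–Pastur law for a random tensor model. arXiv:2111.04296.
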